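# Variance-Based Rewards for Near-Bayesian Exploration with Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent is near-Bayesian, or PAC-BAMDP, if its value is within $\epsilon$ of the Bayes-optimal value on all but polynomially many steps. The standard bounds of this kind require independent Dirichlet priors and grow as $1/\epsilon^2$. We show that, for every prior, the error of planning in the mean MDP is *linear* in a posterior variance. The resulting reward bonus gives an agent with sample complexity $\tilde O(d/(\epsilon(1-\gamma)^2))$ under any prior on $d$ transition probabilities. For Dirichlet priors, $d$ can be replaced by the number of state–action pairs. We also prove that, unless NP = RP, no polynomial-time agent improves any of the three exponents in the general bound, even when posterior inference is easy.

## 1 Introduction

A prior over environments turns exploration into a planning problem, whose solution is the Bayes-optimal policy (Duff, 2002). That policy can rarely be computed. Kolter and Ng (2009) therefore asked for an efficient agent that falls more than $\epsilon$ short of it on only a few steps. Their motivation was that keeping up with the best learner should take less exploration than keeping up with an agent that knows the true MDP, which is the PAC-MDP requirement.

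Write $H=1/(1-\gamma)$, and let $S$ and $A$ count states and actions. For independent Dirichlet priors, Araya-López et al. (2012) improved the original bound to $\tilde O(SAH^4/\epsilon^2)$, and they posed the extension to broader families of priors as an open problem. Their bound is no smaller than the PAC-MDP rate $SAH^3/\epsilon^2$ (Lattimore and Hutter, 2012). Thus it does not tell us whether the Bayesian benchmark really is cheaper, and we know of no previous lower bound for that benchmark.

A tool for handling general priors comes from Sorg, Singh and Lewis (2010). They plan in the posterior mean MDP and measure uncertainty by the posterior variance of the model, which makes sense however the prior is correlated. Their bonus is a standard deviation, because it must cover the distance to the true MDP. They do not analyze the Bayesian benchmark.

In this paper, we use posterior variance to determine the sample complexity of near-Bayesian exploration. A Bayes-optimal policy cannot see the true model, so the first-order model error averages to zero against it. What remains is covered by the variance itself, with no square root. This gives the following results.

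- Every prior on $d$ transition probabilities admits sample complexity $\tilde O(dH^2/\epsilon)$.
- Independent Dirichlet priors admit $\tilde O(SAH^2/\epsilon)$.
- Priors on $N$ models admit $\tilde O(H^3\ln N/\epsilon)$, with no dependence on $S$ or $A$.
- Each exponent in $dH^2/\epsilon$ is optimal for polynomial-time agents, unless NP = RP.

## 2 Method

We consider finite MDPs with discount factor $\gamma\in(0,1)$, and write $x=(s,a)$ for a state–action pair. In model $\theta$, executing $x$ produces an *outcome* $y$ from a known finite set $O_x$ with probability $P_\theta(y|x)$. Known maps give the reward $r(x,y)\in[0,1]$ and the next state $s'(x,y)$. Both rewards and transitions may therefore be uncertain.

The pairs may be grouped into known *tied classes*. All pairs in a class $c$ share one outcome set $O_c$ and one distribution $P_\theta(\cdot|c)$. Without tying, each pair is its own class. We set $d=\sum_c|O_c|$. With known rewards, $d\le S^2A$, and $d\le KSA$ if each pair has a known list of at most $K$ successors. The prior $b_0$ is an arbitrary distribution over $\theta$.

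### 2.1 The Bayesian Benchmark

For a belief $b$ and a history-dependent, possibly randomized policy $\pi$, let $V^\pi(s,b)$ be the expected discounted return from $s$ when $\theta\sim b$. The Bayes-optimal value is $V^*(s,b)=\sup_\pi V^\pi(s,b)$, and $Q^*(s,b,a)$ is the corresponding action value.

The agent follows a single trajectory in a model drawn from $b_0$. Probabilities are taken over this draw, the outcomes, and the agent's coins. Let $\mathcal F_t$ contain the observations and coins before step $t$, and let $b_t$ be the posterior. The agent's *loss* is

$$\ell_t=V^*(s_t,b_t)-\mathbb E\Big[\sum_{i\ge0}\gamma^i r_{t+i}\,\Big|\,\mathcal F_t\Big].$$

Fix $0<\epsilon\le H$. Step $t$ is a *mistake* if $\ell_t>\epsilon$, and the sample complexity is the number of mistakes over all time. Following Kakade (2003), this evaluates what the agent will actually do. Theorem 1 also covers the convention that evaluates its current stationary policy.

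### 2.2 Mean MDP + Alarm Bonus

The mean MDP has outcome probabilities $P_b=\mathbb E_{\theta\sim b}P_\theta$. We express uncertainty through an *alarm rate* $\kappa_b(x)\in[0,1]$, and plan by solving

$$\tilde Q_b(x)=\tfrac32H\kappa_b(x)+(1-\kappa_b(x))\sum_yP_b(y|x)\big[r(x,y)+\gamma\tilde V_b(s'(x,y))\big],\tag{1}$$

where $\tilde V_b(s)=\max_a\tilde Q_b(s,a)$. The first term is the reward bonus. The factor $1-\kappa_b(x)$ keeps all values in $[0,\frac32H]$. Let $\pi_b$ be a deterministic greedy policy, and let $w_b$ solve

$$w_b(s)=\kappa_b(x)+\gamma(1-\kappa_b(x))\sum_yP_b(y|x)\,w_b(s'(x,y)),\qquad x=(s,\pi_b(s)).\tag{2}$$

These equations describe a random experiment that we call a *trial*. At each step, a policy selects $x_t$. With probability $\kappa_b(x_t)$, an alarm ends the trial before $x_t$ is executed. Otherwise an outcome $y_t$ is drawn, and then, with probability $1-\gamma$, the trial ends with payoff $r(x_t,y_t)$. Let $g_v$ be the payoff when an alarm pays $v$.

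We compare two laws for a trial from $s$. Under $\mathbb P_b$, one model $\theta\sim b$ generates all outcomes. Under $\bar{\mathbb P}_b$, the mean MDP generates them. For every policy $\pi$,

$$H\,\mathbb E_b^\pi g_0\le V^\pi(s,b)\le H\,\mathbb E_b^\pi g_1,\qquad H\,\bar{\mathbb E}_b^\pi g_{3/2}\le\tilde V_b(s).\tag{3}$$

The first two inequalities hold because a trial that ignores alarms has expected payoff $V^\pi(s,b)/H$. The last holds because (1), divided by $H$, is the trial's Bellman equation, and it is an equality for $\pi_b$. Likewise, $w_b(s)$ is the alarm probability of $\pi_b$ under $\bar{\mathbb P}_b$. We write $q_b(s)$ for its alarm probability under $\mathbb P_b$.

### 2.3 Variance-Based Alarm Rate

We take the variance of the square roots of the model's probabilities:

$$u_b(x)=\sum_y\operatorname{Var}_{\theta\sim b}\sqrt{P_\theta(y|x)},\qquad \kappa_b(x)=\min\{1,\,52\,u_b(x)\}.\tag{4}$$

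Like Sorg et al., we assume that the required posterior means and variances can be computed. Planning then consists of solving one ordinary MDP and one linear system.

Let $D(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$ be the squared Hellinger distance. It is jointly convex, its square root is a metric, and it is at most each of $2$, $\|p-p'\|_1$ and $\mathrm{KL}(p\|p')$. For independent $\theta,\theta'\sim b$, we have $2u_b(x)=\mathbb E D(P_\theta(\cdot|x),P_{\theta'}(\cdot|x))$. Convexity, and the fact that the mean minimizes squared error, give

$$\mathbb E_{\theta\sim b}D(P_\theta(\cdot|x),P_b(\cdot|x))\le2u_b(x),\qquad u_b(x)\le\mathbb E_{\theta\sim b}D(P_\theta(\cdot|x),p)\tag{5}$$

for every distribution $p$.

## 3 Sample Complexity

The analysis rests on a second-order simulation lemma. Comparing each $P_\theta$ with $P_b$ separately, using Hellinger subadditivity (Jayram, 2009), would give the square root of the bound below. Averaging over $\theta$ first removes the square root.

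**Lemma 1.** *For any belief $b$, any policy, any alarm rate, and any $[0,1]$-valued function $g$ of the trial,*

$$|\mathbb E_bg-\bar{\mathbb E}_bg|\le26\,\bar{\mathbb E}_b\sum_{t\text{ executed}}u_b(x_t).$$

*Proof.* A trial is almost surely finite. If $P_b(y|x)=0$, then $P_\theta(y|x)=0$ for almost every $\theta$, so we may restrict attention to trials of positive $\bar{\mathbb P}_b$-probability. For their executed steps, put

$$z_t=\sqrt{P_\theta(y_t|x_t)/P_b(y_t|x_t)}-1,\qquad Z=\sum_tz_t,\qquad U=\sum_tz_t^2.$$

The probabilities of actions and coins cancel, so the likelihood ratio of model $\theta$ to the mean MDP is $L_\theta=\prod_t(1+z_t)^2$. The total variation distance between $\mathbb P_b$ and $\bar{\mathbb P}_b$ is $\bar{\mathbb E}_b(1-\mathbb E_\theta L_\theta)_+$. Here $\mathbb E_\theta$ averages over $\theta\sim b$ with the trial held fixed.

We claim that

$$\prod_t(1+z_t)\ge1+Z-5U-Z_+^2.$$

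If every $z_t\ge-\frac12$, then $\ln(1+z_t)\ge z_t-z_t^2$, so the product is at least $e^{Z-U}\ge1+Z-U$. Otherwise $U>\frac14$. Since $1+Z\le\frac54+Z_+^2$, the right side is then negative, while the product is nonnegative.

Using $v^2\ge2v-1$, we obtain $L_\theta\ge1+2Z-10U-2Z_+^2$. Because $P_b$ is the mean model, $\mathbb E_\theta(1+z_t)^2=1$, and hence $2\mathbb E_\theta Z=-\mathbb E_\theta U$. Therefore

$$(1-\mathbb E_\theta L_\theta)_+\le\mathbb E_\theta[11U+2Z_+^2].$$

Now fix $\theta$ and draw the trial from $\bar{\mathbb P}_b$. Given the past and the execution of $x_t$, the variable $z_t$ has mean $\sum_y\sqrt{P_\theta(y|x_t)P_b(y|x_t)}-1\le0$ and second moment $D(P_\theta(\cdot|x_t),P_b(\cdot|x_t))$. Thus $Z$ is at most the sum of the centered increments. These are orthogonal, so $\bar{\mathbb E}_bZ_+^2\le\bar{\mathbb E}_bU$. The distance is therefore at most $13\,\mathbb E_\theta\bar{\mathbb E}_bU$, and (5) finishes the proof. □

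Our agent is Algorithm 1. When $w_b(s)$ is small, it takes one greedy step and replans. Otherwise it commits to its plan for a geometrically distributed number of steps, a replanning schedule also used by Xu et al. (2022). Alarms are never actually sampled.

---

**Algorithm 1**: Near-Bayesian Variance Reward Algorithm

**Input**: $s_0$, $b_0$, $\gamma$, $\epsilon$, alarm rate $\kappa$

Repeat the following, updating the posterior after every step:

1. Let $s$ and $b$ be the current state and belief. Compute $\pi_b$ and $w_b$ from (1) and (2).
2. If $w_b(s)\le\epsilon/(8H^2)$, execute $\pi_b$ for one step.
3. Otherwise perform a **run**: follow this fixed $\pi_b$, stopping after each step with probability $1-\gamma$.

---

**Definition 1.** An alarm rate is *valid* if, for every state $s$ and every belief $b$ reachable from $b_0$ (including $b_0$),

$$V^*(s,b)-V^{\pi_b}(s,b)\le4Hw_b(s)\qquad\text{and}\qquad w_b(s)\le2q_b(s).$$

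**Lemma 2** (Optimism and Accuracy). *For every prior, the rate (4) satisfies $V^*(s,b)\le\tilde V_b(s)$ and is valid.*

*Proof.* A selected pair is executed with probability $1-\kappa_b(x)$, and $(1-\kappa_b(x))u_b(x)\le\kappa_b(x)/52$. The bound in Lemma 1 is therefore at most $\frac12\bar{\mathbb P}_b(\text{alarm})$. For every policy, this gives $\mathbb E_bg_1\le\bar{\mathbb E}_bg_{3/2}$, and optimism follows from (3). For $\pi_b$, it gives

$$\mathbb E_bg_0\ge\bar{\mathbb E}_bg_0-\tfrac12w_b(s)=\tilde V_b(s)/H-2w_b(s).$$

Hence $V^*(s,b)-V^{\pi_b}(s,b)\le2Hw_b(s)$. Taking $g$ to be the indicator of an alarm gives $q_b(s)\ge w_b(s)/2$. □

It remains to measure how much uncertainty the agent can encounter. The next definition plays the role of the sample complexity function of Sorg et al. Put $\tau=\epsilon/(32H^3)$. The remaining proofs for this section are in the Appendix.

**Definition 2.** The *cost* of a run planned at belief $b$ is

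$$X=\min\Big\{1,\ \sum_{t\in\text{run}}\kappa_b(x_t)\,\mathbf 1\{\kappa_b(x_t)>\tau\}\Big\}.$$

A number $f\ge1$ is a *cost bound* if the expected total cost of all runs is at most $f$, whenever Algorithm 1 is started from any state and any belief reachable from $b_0$.

**Theorem 1.** *Suppose the alarm rate is valid and $f$ is a cost bound. Then Algorithm 1 makes at most $32fH^2/\epsilon$ mistakes in expectation. With probability at least $1-\delta$, it makes*

$$O\Big(\frac{fH^2}{\epsilon}\ln\frac2\delta\Big)$$

*mistakes. If the current stationary policy is evaluated instead, both bounds hold with an additional factor $O(\ln(1/\tau))$.*

We give three cost bounds. The first needs no assumption on the prior. In particular, experience at one pair is allowed to increase the variance at another.

**Lemma 3** (Arbitrary Prior). *For the rate (4), one may take $f=O(d\ln(d/\tau))$.*

The same agent takes advantage of a prior that has few distinguishable models.

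**Lemma 4** (Structured Prior). *Suppose the support of $b_0$ can be partitioned into $N$ measurable cells such that $D(P_\theta(\cdot|x),P_{\theta'}(\cdot|x))\le\tau/208$ for all $x$ and all $\theta,\theta'$ in the same cell. For the rate (4), one may take $f=\max\{1,832H\ln N\}$.*

This covers priors supported on $N$ models. It also covers models that are $\ell_1$-Lipschitz in $k$ bounded real parameters, for which $\ln N=\tilde O(k)$.

Finally, consider independent Dirichlet priors on untied pairs, and let $n_b(x)$ be the sum of the Dirichlet parameters at $x$. For any function of the outcome, the posterior variance of its mean is its predictive variance divided by $n_b(x)+1$. This permits the rate

$$\kappa_b(x)=\min\big\{1,\max\{\tau,\Lambda/n_b(x)\}\big\},\qquad\Lambda=16\lceil\log_2(6/\tau)\rceil.\tag{6}$$

**Lemma 5** (Independent Dirichlet Prior). *The rate (6) is valid, and one may take $f=O(SA\ln^2(1/\tau))$.*

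Combining Theorem 1 with Lemmas 2–5 gives our upper bounds.

**Corollary 1.** *For every prior, with probability at least $1-\delta$, Algorithm 1 with the rate (4) makes*

$$O\Big(\frac{H^2}{\epsilon}\,\min\Big\{d\ln\frac d\tau,\ H\ln(2N)\Big\}\ln\frac2\delta\Big)$$

*mistakes, where $N$ is as in Lemma 4. For independent Dirichlet priors and the rate (6), the minimum may be replaced by $SA\ln^2(1/\tau)$.*

## 4 Comparison with Other Methods

Table 1: Sample complexity, omitting logarithms. For BEB, $H$ is a finite horizon.

| Method | Benchmark | Setting | Bound |
|---|---|---|---|
| BEB (Kolter and Ng, 2009) | Bayesian | Dirichlet | $SAH^6/\epsilon^2$ |
| BOLT (Araya-López et al., 2012) | Bayesian | Dirichlet | $SAH^4/\epsilon^2$ |
| Lattimore and Hutter (2012) | True MDP | Two successors | $SAH^3/\epsilon^2$ (tight) |
| EUBRL (Ma and Lee, 2025) | True MDP | Tabular | $SAH^3/\epsilon^2+S^2AH^2/\epsilon$ |
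| Algorithm 1 | Bayesian | Dirichlet | $SAH^2/\epsilon$ |
| Algorithm 1 | Bayesian | Any prior | $dH^2/\epsilon$ |

BEB and BOLT are the closest earlier results. The $1/n$ form of (6) is that of BEB, with the coefficient reduced from $2H^2$ to $\tilde O(H)$. On their own priors, Corollary 1 improves the better of the two bounds by a factor $H^2/\epsilon$, up to logarithms.

A PAC-MDP agent can also be measured against the Bayesian benchmark, since $V^*(s,b)$ is at most the posterior average of the true optimal value. That route inherits the PAC-MDP rate. With two possible successors per pair, our bound is below the PAC-MDP *lower* bound by a factor $H/\epsilon$, again up to logarithms. With dense transitions and known rewards, our general bound is just the second term of the EUBRL bound.

Several methods go beyond Dirichlet priors in other ways. POMDP-lite (Chen et al., 2016) treats a finite hidden parameter, rewards the expected $\ell_1$ change in belief, and states its bound through an abstract per-pair sample complexity. Bayes-CPACE (Lee et al., 2018) allows the model to be redrawn at resets, and its bound depends on a covering number of the belief space. Kawaguchi (2016) obtains near-Bayes optimality under an assumption on the convergence of the Bayesian value.

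Some of our ingredients are familiar. The alarm is a soft version of the escape event of Kearns and Singh (2002) and of the optimistic absorbing state of R-max (Brafman and Tennenholtz, 2002). EUBRL also weights its reward by a probability of uncertainty. The entropy accounting in Lemma 4 follows Russo and Van Roy (2016).

## 5 Hardness Results

A Bayes-optimal agent makes no mistakes, so a lower bound must restrict computation. We construct environments in which inference is easy and the only obstacle is planning.

### 5.1 Corridor Environment

Let $\varphi$ be a 3-CNF formula on $n$ variables. Let $J$, $H$ and $1/\epsilon$ be positive integers with $H\ge\max\{n,2560\}$. Put $p=2560\epsilon/H^2$, so that $pH\le1$.

The environment has a home state, a penalty state, and $J$ corridors of $n$ states each. The actions are $0$ and $1$. The reward is $0$ in the penalty state and $1$ elsewhere. The agent starts at home.

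- From home, the agent enters a uniformly random corridor with probability $p$, and otherwise stays.
- From the penalty state, it returns home with probability $1/H$, and otherwise stays.
- Each corridor hides a clause of $\varphi$, drawn once, uniformly and independently. At position $i$, action $a$ returns the agent home if setting variable $i$ to $a$ satisfies that clause. Otherwise the agent advances to position $i+1$, or to the penalty state if $i=n$.

A single corridor is the usual encoding of satisfiability in an MDP with a hidden model (see Steimle et al., 2021; Liu et al., 2022). Here $S=Jn+2$, $A=2$ and $d\le12Jn$. The posterior is a product of uniform distributions over the surviving clauses of each corridor.

Call an agent *polynomial-time* if, given this description, it spends time polynomial in $|\varphi|$, $J$, $H$, $1/\epsilon$ and $t$ at step $t$. Algorithm 1 is such an agent, since (4) is an explicit rational number here and (1) is a linear program.

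### 5.2 Lower Bound

We use the theorem of Håstad (2001) that, for every $\eta>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a fraction $7/8+\eta$ of the clauses can be satisfied.

**Theorem 2.** *Suppose that, on every corridor environment, a polynomial-time agent makes $O(d^{\alpha_1}H^{\alpha_2}\epsilon^{-\alpha_3})$ mistakes with probability at least $\frac12$, for fixed nonnegative exponents. If $\alpha_1<1$, or $\alpha_2<2$, or $\alpha_3<1$, then NP = RP.*

*Proof.* Let $T=\lfloor J/(8p)\rfloor=\lfloor JH^2/(20480\epsilon)\rfloor$. Start from $J=1$, $H=\max\{n,2560\}$ and $\epsilon=1$. Increase whichever of $J$, $H$ or $1/\epsilon$ has the deficient exponent to a sufficiently large fixed power of $n$. For large $n$, the assumed bound is then less than $T$, and $T$ is polynomial in $n$.

Call an assignment *good* if it satisfies more than $9/10$ of the clauses. By Håstad's theorem, it suffices to find a good assignment in randomized polynomial time whenever $\varphi$ is satisfiable.

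Simulate the agent for $24T+H$ steps. Whenever it enters a corridor for the first time, copy it together with its random tape, and tell the copy that each of its actions fails to satisfy the hidden clause. The copy's actions define an assignment $\sigma$. If they already satisfy every clause before the corridor ends, stop and complete $\sigma$ arbitrarily. The assignment $\sigma$ is independent of the hidden clause, and the real agent reaches the penalty state on this visit exactly when $\sigma$ violates that clause.

Suppose $\varphi$ is satisfiable. Then $V^*=H$ at home for every belief, because playing a satisfying assignment avoids all penalties. Call a time *eligible* if the agent is at home and has entered at most $J/2$ corridors.

At an eligible time $t$, let $B_t$ be the event that the next departure occurs within $H$ steps and leads to a new corridor. Then

$$\Pr(B_t\mid\mathcal F_t)\ge\tfrac12\big(1-(1-p)^H\big)\ge pH/4.$$

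A penalty on that visit begins by time $t+2H$. It costs at least $\gamma^{2H}/(1-\gamma^2)\ge H/32$ in expected discounted reward. Hence

$$\ell_t\ge\frac H{320}\Pr(B_t,\ \sigma\text{ not good}\mid\mathcal F_t).$$

If $t$ is not a mistake, the probability on the right is at most $320\epsilon/H=pH/8$. A good assignment is then produced within $H$ steps with conditional probability at least $pH/8$.

Consider the first $T$ steps spent at home. They lead to at most $J/8$ departures in expectation, so all of them are eligible with probability at least $\frac34$. The expected time needed to complete them is at most $T+Tp(n+H)\le3T$, so they occur by time $24T$ with probability at least $\frac78$. With probability at least $\frac12$, one of them is not a mistake. Thus, with probability at least $\frac18$, some time $t\le24T$ is eligible and is not a mistake.

The first such time is a stopping time, although the simulation need not identify it. The simulation therefore finds a good assignment with probability at least $pH/64=40\epsilon/H$. Repeating it $O(H/\epsilon)$ times completes the proof. □

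Since $d=\Theta(SA)$ in these environments, Theorem 2 also holds with $SA$ in place of $d$.

## 6 Conclusion

Against the Bayes-optimal policy, the error of the mean MDP is second order in the posterior uncertainty. A variance bonus therefore gives near-Bayesian exploration for every prior with $\tilde O(d/(\epsilon(1-\gamma)^2))$ mistakes, and all three exponents are optimal for efficient agents unless NP = RP.

Three finer questions remain open. For dense correlated priors, the dependence on the state space lies between $SA$ and $S^2A$. We do not know whether the factor $H$ in Lemma 4 can be removed. Finally, our lower bound does not apply to the special case of Dirichlet priors.

## A Technical Proofs

*Proof of Theorem 1.* Let $\Delta_t=V^*(s_t,b_t)-Q^*(s_t,b_t,a_t)\ge0$. Telescoping the Bayesian Bellman equation gives

$$\ell_t=\mathbb E\Big[\sum_{i\ge0}\gamma^i\Delta_{t+i}\,\Big|\,\mathcal F_t\Big].\tag{7}$$

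The same identity holds for any other policy.

At a step outside a run, $b=b_t$, and validity gives $\Delta_t\le V^*(s_t,b)-V^{\pi_b}(s_t,b)\le\epsilon/(2H)$. Let $\Delta'_t$ equal $\Delta_t$ during runs and $0$ otherwise. By (7),

$$\mathbf 1\{\ell_t>\epsilon\}\le\frac2\epsilon\,\mathbb E\Big[\sum_{i\ge0}\gamma^i\Delta'_{t+i}\,\Big|\,\mathcal F_t\Big].$$

So the expected number of mistakes is at most $(2H/\epsilon)\,\mathbb E\sum_t\Delta'_t$.

Condition on the start of a run at $(s,b)$, and write $q=q_b(s)$. We may generate the run by following $\pi_b$ forever and truncating at an independent geometric time. Step $i\ge0$ then belongs to the run with probability $\gamma^i$. By (7) for $\pi_b$ and by validity,

$$\mathbb E\sum_{t\in\text{run}}\Delta_t=V^*(s,b)-V^{\pi_b}(s,b)\le8Hq.\tag{8}$$

Attaching alarm coins to the steps of the run produces a trial with law $\mathbb P_b$. The run has expected length $H$, so

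$$q\le\mathbb E\min\Big\{1,\sum_{t\in\text{run}}\kappa_b(x_t)\Big\}\le H\tau+\mathbb EX.$$

Because a run was started, $q\ge w_b(s)/2>\epsilon/(16H^2)=2H\tau$. Hence $q\le2\mathbb EX$. Summing (8) over runs gives $\mathbb E\sum_t\Delta'_t\le16Hf$, which proves the bound in expectation.

From any stopping time, the rest of the current run has conditional expected length at most $H$. The algorithm then starts afresh from a reachable belief. The conditional expected number of remaining mistakes is therefore at most $m=H+32fH^2/\epsilon\le33fH^2/\epsilon$. Applying Markov's inequality after every $\lceil2m\rceil$ mistakes shows that $j\lceil2m\rceil$ mistakes occur with probability at most $2^{-j}$. This proves the high-probability bound.

Now evaluate the current stationary policy instead. Steps outside runs are never mistakes. At step $i$ of a run, the loss is $\ell'_i=V^*(s_i,b_i)-V^{\pi_b}(s_i,b_i)\le H$. Along the untruncated trajectory of $\pi_b$, equations (7) and (8) give

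$$\gamma^i\,\mathbb E\ell'_i=\sum_{k\ge i}\gamma^k\,\mathbb E\Delta_k\le\min\{8Hq,\gamma^iH\}.$$

Summing over $i$ bounds the expected number of mistakes in the run by $O(H^2q\ln(2/q)/\epsilon)$. Since $2\tau<q\le2\mathbb EX$, the rest of the argument is unchanged. □

*Proof of Lemma 3.* A reachable belief is itself a prior, so it suffices to bound the cost from an arbitrary prior. The cost of a run is at most the sum, over classes $c$, of the cost computed from the steps in class $c$ alone. Fix $c$.

Given $\theta$, draw in advance an infinite i.i.d. sequence of outcomes for $c$, to be revealed in order. Let $\hat p_n$ be the empirical distribution of the first $n$, and put $D_n=D(P_\theta(\cdot|c),\hat p_n)$. The relative-entropy Chernoff bound and $D\le\mathrm{KL}$ give

$$\Pr\Big(\big(\sqrt{\hat p_n(y)}-\sqrt{P_\theta(y|c)}\big)^2\ge v\Big)\le2e^{-nv}.$$

Each summand of $D_n$ thus has second moment at most $\int_0^\infty4ve^{-nv}dv=4/n^2$. By Minkowski's inequality, $\|D_n\|_2\le2|O_c|/n$.

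Let $K_n=52\sup_t\mathbb E[D_n|\mathcal F_t]$ and $\lambda=208|O_c|$. Doob's $L^2$ inequality gives $\|K_n\|_2\le\lambda/n$. Once $c$ has been sampled $n$ times, $\hat p_n$ is known to the agent. From then on, (5) gives $\kappa_{b_t}(x)\le K_n$ for all $x\in c$.

Among the runs that begin before $c$ has been sampled, at most one samples it, at a cost of at most $1$. For $n=1,2,4,\ldots$, consider the runs that begin with the sample count of $c$ in $[n,2n)$. At most one of them ends with count at least $2n$. The others sample $c$ fewer than $n$ times in total. Their combined cost for $c$ is therefore at most $(nK_n+1)\mathbf 1\{K_n>\tau\}$.

Using $\mathbf 1\{K_n>\tau\}\le\min\{1,K_n/\tau\}$, the expectation of this quantity is at most $(\lambda+1)\min\{1,\lambda/(n\tau)\}$. The total expected cost for $c$ is thus at most

$$1+(\lambda+1)\big(\log_2(\lambda/\tau)+3\big).\tag{9}$$

Summing over classes proves the lemma. □

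*Proof of Lemma 4.* Put $\eta=\tau/208$. The given partition also serves every reachable belief. Condition on the start of a run at belief $b$. Follow $\pi_b$ forever, index its steps by $i=0,1,\ldots$, and let $\beta_i$ be the posterior at step $i$, so that $\beta_0=b$. Let $\mu_i$ be the induced distribution over cells.

All outcome distributions below are taken at $x_i$. Let $P_{i,j}$ be the mean of $P_\theta$ under $\beta_i$ conditioned on cell $j$. If $\mu_i(j)=0$, use any model in that cell. By convexity, $D(P_\theta,P_{i,j})\le\eta$ for every $\theta$ in cell $j$.

Put $F(j)=D(P_{i,j},P_{\beta_i})\le2$ and $I_i=\sum_j\mu_i(j)\,\mathrm{KL}(P_{i,j}\|P_{\beta_i})$. By (5), the triangle inequality for $\sqrt D$, and $\mu_0\le2\mu_i+2(\sqrt{\mu_0}-\sqrt{\mu_i})^2$,

$$\begin{aligned}u_b(x_i)&\le2\eta+2\sum_j\mu_0(j)F(j)\\&\le2\eta+4\sum_j\mu_i(j)F(j)+8D(\mu_i,\mu_0)\\&\le2\eta+4I_i+8\,\mathrm{KL}(\mu_i\|\mu_0).\end{aligned}$$

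If $\kappa_b(x_i)>\tau$, then $u_b(x_i)>4\eta$, and so $u_b(x_i)\le8I_i+16\,\mathrm{KL}(\mu_i\|\mu_0)$.

The quantity $I_i$ is the information that step $i$ gives about the cell. By the chain rule, $\mathbb E\,\mathrm{KL}(\mu_i\|\mu_0)=\sum_{k<i}\mathbb EI_k$. Since step $i$ belongs to the run with probability $\gamma^i$,

$$\mathbb EX\le52\cdot16\sum_i\gamma^i\sum_{k\le i}\mathbb EI_k=832H\sum_k\gamma^k\,\mathbb EI_k.$$

The last sum is the expected information gained about the cell during the run. The expected gain at each step, inside or outside a run, is nonnegative and equals the expected decrease in the cell's posterior entropy. These gains therefore total at most $\ln N$. □

*Proof of Lemma 5.* After $n$ samples of $x$, any rate above $\tau$ is at most $\Lambda/n$. The argument leading to (9) applies with $K_n=\Lambda/n$ and $\lambda=\Lambda$, which gives the cost bound. For validity, we first prove a claim.

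*Claim.* Fix a policy and a starting state $s$. Let the payoff $g$ be $v\in[0,\frac32]$ on an alarm and $\rho(x,y)\in[0,1]$ on a normal ending. Let $W$ be a function from states to $[0,\frac32]$, and put

$$F(x,y)=(1-\gamma)\rho(x,y)+\gamma W(s'(x,y)),\qquad P_bF(x)=\sum_yP_b(y|x)F(x,y).$$

Suppose that every pair $x=(\hat s,a)$ that the policy can select satisfies

$$W(\hat s)\ge\kappa_b(x)v+(1-\kappa_b(x))P_bF(x).\tag{10}$$

Then $\mathbb E_bg\le W(s)+q/2$, where $q=\mathbb P_b(\text{alarm})$. If (10) always holds with equality, then also $\mathbb E_bg\ge W(s)-q/2$.

To prove the claim, work under $\mathbb P_b$. Let $\beta_t$ be the posterior at step $t$ of the trial, and let $\mathbb E_t$ condition on the history through the selection of $x_t$. While the trial continues, put $G_t=W(s_t)$ and $k_t=\kappa_b(x_t)$. Afterwards, put $G_t=g$ and $k_t=0$. Then $\mathbb E\sum_tk_t=q$, and from any stopping time the conditional expectation of the remaining sum is at most $1$.

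Define a vector $M_t$, indexed by pairs, by

$$M_t(x)=n_b(x)\big(P_{\beta_t}F(x)-P_bF(x)\big).$$

Let $\xi_t=F(x_t,y_t)-P_{\beta_t}F(x_t)$ if step $t$ is executed, and $\xi_t=0$ otherwise. The Dirichlet update changes only coordinate $x_t$, by $n_b(x_t)\xi_t/(n_{\beta_t}(x_t)+1)$. Thus $M_t$ is a martingale starting at $0$, and in Euclidean norm $\|M_{t+1}-M_t\|\le|\xi_t|\le\frac32$.

While the trial continues, (10) gives

$$\mathbb E_t[G_{t+1}-G_t]\le e_t:=(1-k_t)M_t(x_t)/n_b(x_t),\tag{11}$$

with equality when (10) is an equality. Put $e_t=0$ afterwards. Let $T$ be the first time that $\|M_t\|>\Lambda/4$. By (6), $(1-\kappa_b(x))/n_b(x)\le\kappa_b(x)/\Lambda$, so $|e_t|\le k_t/4$ for $t<T$.

We next show that $T$ is rarely finite. On an executed step, $F(x_t,y_t)$ is the conditional mean of $G_{t+1}$ given $y_t$. The law of total variance therefore gives $\mathbb E_t\xi_t^2\le\mathbb E_t(G_{t+1}-G_t)^2$. Put $G'_t=\frac32-G_t\in[0,\frac32]$, and note that

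$$(G_{t+1}-G_t)^2=(G'_{t+1})^2-(G'_t)^2+2G'_t(G_{t+1}-G_t).$$

Summing and using (11), we find that for every stopping time $\nu\le T$,

$$\mathbb E_\nu\sum_{\nu\le t<T}\xi_t^2\le\tfrac94+\tfrac34=3.$$

By Kolmogorov's maximal inequality, the martingale stopped at $T$ ever moves a distance $\frac52$ from $M_\nu$ with conditional probability at most $12/25<\frac12$. Each such move has length at most $\frac52+\frac32=4$. Exceeding norm $\Lambda/4$ therefore requires at least $\Lambda/16$ successive moves, and

$$\mathbb P_b(T<\infty)\le2^{-\Lambda/16}\le\tau/6\le q/6.$$

The last inequality holds because the first step alone raises an alarm with probability at least $\tau$.

With $G_\infty=g$, it follows that $|\mathbb E_bg-\mathbb E_bG_T|\le\frac32\cdot\frac q6=q/4$. Summing (11) up to $T$ gives $\mathbb E_bG_T-W(s)\le q/4$, and $|\mathbb E_bG_T-W(s)|\le q/4$ in the equality case. This proves the claim.

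Apply the claim with $W=\tilde V_b/H$, $v=\frac32$ and $\rho=r$. For every policy, $\mathbb E_bg_1=\mathbb E_bg_{3/2}-q/2\le\tilde V_b(s)/H$. For $\pi_b$, the equality case gives $\mathbb E_bg_0\ge\tilde V_b(s)/H-2q_b(s)$. By (3),

$$V^*(s,b)-V^{\pi_b}(s,b)\le2Hq_b(s).$$

Finally, apply the claim to $\pi_b$ with $W=w_b$, $v=1$ and $\rho=0$. This gives $|q_b(s)-w_b(s)|\le q_b(s)/2$. Hence $q_b(s)\le2w_b(s)$ and $w_b(s)\le2q_b(s)$, so the rate is valid. □
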